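# Smallest Failure Sets in Frame-Independent Formation Control of *n* Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under conditions on its triangles and gains, the directed distance and area controller reaches a planar formation unless its first two agents start at the same point. We ask whether another controller can fail on a smaller set. We consider single-integrator agents and all static, locally Lipschitz, frame-independent laws that make a nondegenerate formation asymptotically stable. In the plane, the answer is no. For independent standard Gaussian initial positions, the probability that displacements of at most $\varepsilon$ per agent can cause failure is at least $1-e^{-\varepsilon^2}$. Equality holds for all $\varepsilon$ exactly when the failure set is the collocation of one pair. In higher dimensions, we measure a failure set by the leading coefficient of the probability of its Euclidean $\varepsilon$-neighborhood, and hierarchical control is no longer optimal. In three dimensions, the best hierarchical law has coefficient $2$, a law based on Procrustes alignment has $3-2/\sqrt3\approx1.845$, and no law goes below $12/(16-3\pi)\approx1.825$. In every dimension $d\ge3$, the hierarchical optimum $d-1$ can be improved, but by at most 25%. The exact optimum for $d\ge3$ is left open.

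## I. Introduction

Formation control steers a group of agents to a prescribed shape. When the agents have no common compass, it is natural to use a law that produces the same motion in every right-handed coordinate frame. The shape is then acquired up to translation and rotation, and one would like this to happen from as many initial conditions as possible.

Distances alone cannot separate a formation from its mirror image, so Anderson et al. [1] added signed areas to the controlled variables. Liu, de Queiroz, Zhang and Khaledyan [2] applied this idea to $n$ agents on a directed Leader-First-Follower graph. Under conditions on the triangles and gains, their law fails only if the leader and the first follower are initially collocated. Other shapes and gains were analyzed in [3], [4]. Liu and de Queiroz [5] later obtained convergence from all initial conditions in 3D. Their law selects arbitrary unit vectors at degenerate configurations, so it is not frame-independent there.

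It is known that topology can prevent global stabilization by continuous feedback [6], in particular for formations [7]. Likewise, point clouds admit no continuous canonical orientation [8]. These results show that exceptional configurations exist, but do not say how many there must be. Lower bounds on the size of singular sets have been studied for statistical procedures [9]. We know of no sharp bound of this kind for a formation controller.

The purpose of this paper is to compare the failure set of [2] with that of every other static, locally Lipschitz, frame-independent law, including centralized ones. Size is measured by the probability that a Gaussian initial condition lies near the set. In the plane, we prove that the failure set of [2] is the smallest possible at every scale. When each agent's displacement is bounded separately, it is the only set with this property, up to relabeling. In dimension $d\geq3$, we study small Euclidean neighborhoods. We find the exact optimum among hierarchical laws, construct a law that beats it, and prove a lower bound for all laws. In 3D, our construction is within 1.2% of that bound.

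The planar inequality follows from a version of Gromov's waist theorem [10] due to Akopyan and Karasev [11], once the closed loop is used to build a suitable map. The equality case and the higher-dimensional bound need a different argument. We use the classical Crofton method of counting intersections, with random surfaces designed for the rotation group.

## II. Background Material

### A. Formations

Let $d\ge2$ and $n\ge d+1$. A formation is a matrix $p=[p_1,\dots,p_n]\in\mathbb R^{d\times n}$. Matrices carry the Frobenius norm.

Fix $H\in\mathbb R^{n\times(n-1)}$ whose columns form an orthonormal basis of $\mathbf 1^\perp$, with column $k$ supported on the first $k+1$ entries. Then $x=pH\in\mathbb R^N$, $N=d(n-1)$, describes $p$ up to translation. We identify a translation-invariant set of formations with its image in $\mathbb R^N$, which preserves the distance to the set. If $p$ is standard Gaussian, so is $x$, and we denote its density by $\rho$. When $d=2$, we identify $\mathbb R^2$ with $\mathbb C$.

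### B. Sets of Codimension Two

**Lemma 1** [11, Thm. 4.2]. If $f:\mathbb R^N\to\mathbb R^2$ is continuous and odd, and $x$ is standard Gaussian, then
$$\Pr\{\operatorname{dist}(x,f^{-1}(0))\le\varepsilon\}\ge1-e^{-\varepsilon^2/2}\qquad\text{for all }\varepsilon>0.$$

Let $\mathcal H$ denote the $(N-2)$-dimensional Hausdorff measure. The next lemma collects the Besicovitch–Federer theorem and the theorem on Minkowski content.

**Lemma 2** [12, 3.3.13 and 3.2.39]. Let $Z\subset\mathbb R^N$ be closed, with $\mathcal H$ finite on its bounded subsets. Then $Z$ is a disjoint union $Z_r\cup Z_u$ with the following properties.

1. $Z_r$ is a countable union of disjoint compact sets $K_j$, each contained in a $C^1$ submanifold $\mathcal M_j$ of codimension two.
2. Almost every affine 2-plane misses $Z_u$.
3. For compact $K\subset\mathcal M_j$, the $\varepsilon$-neighborhood of $K$ has volume $\pi\varepsilon^2(\mathcal H(K)+o(1))$.

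For $x\in K_j$, we write $T_x$ for the linear tangent space of $\mathcal M_j$ at $x$.

### C. Signed Singular Values

The ordered singular values of a standard Gaussian $\nu\times k$ matrix, $\nu\ge k$, have density [13]
$$\frac{e^{-\|\sigma\|^2/2}}{I(k,\nu)}\prod_i\sigma_i^{\nu-k}\prod_{i<j}(\sigma_i^2-\sigma_j^2),\qquad 
I(k,\nu)=\frac{2^{k(\nu-2)/2}}{\pi^{k/2}}\prod_{j=1}^k\Gamma\!\left(\tfrac j2\right)\Gamma\!\left(\tfrac{\nu-k+j}2\right).\tag{1}$$

Every $d\times d$ matrix can be written as $M=Q_1\operatorname{diag}(\sigma)Q_2^\top$ with $Q_1,Q_2\in SO(d)$ and $\sigma_1\ge\dots\ge\sigma_{d-1}\ge|\sigma_d|$. Set
$$\delta(M)=\sigma_{d-1}+\sigma_d,\qquad R(M)=Q_1Q_2^\top .$$
The matrix $R(M)$ is the rotation used in Procrustes alignment [14]. Let $\mathcal C$ be the open convex cone of symmetric matrices whose two smallest eigenvalues have a positive sum.

**Lemma 3.**

1. We have $\delta(M)>0$ if and only if $M=RS$ with $R\in SO(d)$ and $S\in\mathcal C$. In that case $R=R(M)$ is unique. The map $M\mapsto\delta(M)R(M)$ is Lipschitz.
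2. The distance from $M$ to $\{\delta=0\}$ is $\delta(M)/\sqrt2$.
3. For $d\ge3$ and standard Gaussian $M$,
$$\lim_{\varepsilon\to0}\frac{2}{\varepsilon^2}\Pr\{\delta(M)\le\sqrt2\,\varepsilon\}=U_d:=d(d-1)\,\mathbb E\,\frac1{d+\chi^2_{d-2}/\chi^2_5},\tag{2}$$
where the chi-square variables are independent. In particular, $U_d<d-1$ and $U_3=3-2/\sqrt3$.

*Proof.* See Appendix A.

### D. A Random Determinant

Let $\Pi$ be a uniformly random oriented 2-plane in $\mathbb R^d$, with orthogonal projector $P$. Let $\Omega$ be the quarter turn on $\Pi$, extended by zero on $\Pi^\perp$. Put $\xi=Pg$, where $g\in\mathbb R^{d\times(n-1)}$ is an independent standard Gaussian. For orthonormal $A,B\in\mathbb R^{d\times(n-1)}$, define
$$\varphi(A,B)=\mathbb E\,\big|\langle A,\xi\rangle\langle B,\Omega\xi\rangle-\langle B,\xi\rangle\langle A,\Omega\xi\rangle\big| .\tag{3}$$
This depends only on the span of $A$ and $B$. With $G$ the upper left $2\times2$ block of a uniformly random orthogonal $d\times d$ matrix, let
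$$L_d=\left(\frac1d+\mathbb E\,\frac{(\det G)^2}{\|G\|^2}\right)^{-1}.\tag{4}$$

**Lemma 4.** We have $\varphi(A,B)\le2/L_d$. For $d=2$, equality requires that $A,B$ span a complex line. Moreover, $L_2=1$, $L_3=12/(16-3\pi)$, and $L_d\ge\frac34(d-1)$ for all $d$.

*Proof.* See Appendix B.

## III. Problem Statement

Consider $n$ agents governed by
$$\dot p_i=u_i(p),\qquad i=1,\dots,n.\tag{5}$$
Throughout, the desired formation $p^*$ is such that $p_1^*,\dots,p_{d+1}^*$ are affinely independent. As in [2], the objective is convergence to the set of strongly congruent formations,
$$\mathrm{SCgt}(p^*)=\{Qp^*+t\mathbf 1^\top: Q\in SO(d),\ t\in\mathbb R^d\}.$$
We call a law $u=[u_1,\dots,u_n]$ *admissible* if it meets three conditions.

**Condition 1.** $u$ is locally Lipschitz.

**Condition 2.** $u(Qp+t\mathbf 1^\top)=Qu(p)$ for all $Q\in SO(d)$ and $t\in\mathbb R^d$.

**Condition 3.** $\mathrm{SCgt}(p^*)$ is locally asymptotically stable for (5).

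No sensing graph is imposed. An admissible law is *hierarchical* if each $u_k$ depends only on $p_1,\dots,p_k$. When $p^*$ is in general position, this covers every admissible law on an acyclic directed graph, after relabeling.

The *failure set* $Z$ consists of the initial conditions whose solutions escape in finite time or do not converge to $\mathrm{SCgt}(p^*)$. We use two margins,
$$r(p)=\inf_{q\in Z}\|p-q\|,\qquad r_\infty(p)=\inf_{q\in Z}\max_i\|p_i-q_i\|.$$
The second is the threshold at which moving each agent by that amount can cause failure. All probabilities refer to independent standard Gaussian initial positions. The *failure index* of $u$ is
$$\kappa(u)=\liminf_{\varepsilon\to0}\frac{2}{\varepsilon^2}\Pr\{r(p)\le\varepsilon\}.$$
A linear subspace of codimension two has index $1$, and a failure set of positive volume has infinite index. The problem is to make these probabilities, and $\kappa$, as small as possible.

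## IV. Control Law Formulation

We examine three laws.

**Law A** ($d=2$). This is the law of [2]. Each agent $k\ge3$ has two neighbors $i<j<k$. Let $d_{ji}=\|p_j^*-p_i^*\|>0$ and $z_{ji}=\|p_j-p_i\|^2-d_{ji}^2$, and let $S_{ijk}$ be the signed area of the triangle $ijk$, with desired value $S^*_{ijk}$. Set $u_1=0$ and $u_k=-\nabla_{p_k}V_k$, where
$$V_2=\tfrac{\alpha_2}4z_{21}^2,\qquad V_k=\tfrac{\alpha_k}4(z_{ki}^2+z_{kj}^2)+\beta_k(S_{ijk}-S^*_{ijk})^2 .$$
We take positive gains that satisfy
$$\left(\frac{d_{ki}^2-d_{kj}^2}{d_{ji}^2}\right)^2+\frac{32\,\alpha_k(S^*_{ijk})^2}{\beta_k\,d_{ji}^4}<8 .\tag{6}$$
Under the triangle condition $|d_{ki}^2-d_{kj}^2|<2\sqrt2\,d_{ji}^2$ of [2], this holds for large $\beta_k/\alpha_k$. Every planar target has such a graph after relabeling: choose agents 1 and 2 farthest apart and let all others follow them.

**Law B** ($d\ge2$). Let $q_k=p_{k+1}-p_1$. Factor $[q_1^*,\dots,q_{d-1}^*]=y^*T$, where $y^*$ has orthonormal columns and $T$ is upper triangular. Put $y=[q_1,\dots,q_{d-1}]T^{-1}$, and let $\hat y$ be $y$ with the cross product of its columns appended. Set $u_1=0$ and
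$$\begin{aligned}\dot y_k&=(1-\|y_k\|^2)y_k-\sum_{j<k}(y_k^\top y_j)y_j, && k<d,\\ \dot q_k&=\hat y\,(\hat y^*)^\top q_k^*-q_k,&&k\ge d.\end{aligned}\tag{7}$$
The first line is Sanger's orthonormalizing flow [15].

**Law C** ($d\ge3$). Let $M$ consist of the first $d$ columns of $x$, so that it depends only on agents $1,\dots,d+1$. After changing the sign of a column of $H$ and rotating $p^*$, we may assume that $M^*$ is symmetric positive definite. Set
$$u_k=\delta(M)\big[R(M)(p_k^*-p_1^*)-(p_k-p_1)\big].\tag{8}$$
Nearest rotations are also used for formation control in [16]. The factor $\delta$ makes (8) locally Lipschitz. The only sensing cycles are among agents $2,\dots,d+1$.

**Theorem 1.** Law A with (6), Law B and Law C are admissible, and the first two are hierarchical. Their failure sets are, respectively,
$$Z_A=\{p_1=p_2\},\qquad Z_B=\{p_1,\dots,p_d\text{ affinely dependent}\},\qquad Z_C=\{\delta(M)=0\}.$$

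*Proof.* Conditions 1 and 2 follow from the formulas and Lemma 3.

*Step 1 (Law A).* This case is essentially the result of [2]. The cascade lemmas used there are local, so we give a global argument.

Fix the neighbors of agent $k$ at $(\mp c,0)$, where $c=d_{ji}/2$. Let $v$ and $a$ be its actual and desired positions, and let $\lambda=\|v\|^2-\|a\|^2$. The critical points of $V_k$ satisfy
$$\lambda v_l+s_l(v_l-a_l)=0,\quad l=1,2,\qquad s_1=2c^2,\quad s_2=c^2\beta_k/\alpha_k .$$
If $\lambda\neq0$, substitution into $\lambda=\sum_l(v_l-a_l)(v_l+a_l)$ gives
$$1=-\sum_l \frac{v_l(v_l+a_l)}{s_l}\le\sum_l\frac{a_l^2}{4s_l},$$
which contradicts (6). Hence $a$ is the only critical point. The Hessian there is positive definite.

If $p_1(0)=p_2(0)$, these two agents never move. Otherwise, $p_2$ converges along a fixed ray from $p_1$ to distance $d_{21}$. This ray selects a copy $\bar p\in\mathrm{SCgt}(p^*)$.

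Suppose that agents $1,\dots,k-1$ converge to their positions in $\bar p$. The cubic terms in $u_k$ keep $p_k$ bounded. Let $\bar V_k$ be $V_k$ with the neighbors frozen at their limits. Then
$$\tfrac{d}{dt}\bar V_k(p_k)=-\|\nabla\bar V_k(p_k)\|^2+o(1).$$
Since $\bar p_k$ is the only critical point, $\bar V_k(p_k)\to0$ and $p_k\to\bar p_k$.

In the frame of the ray, the linearization at $\bar p$ is block triangular and Hurwitz. This gives Condition 3.

*Step 2 (Law B).* The columns of $y$ are bounded, because $\frac d{dt}\|y_k\|^2\le2(1-\|y_k\|^2)\|y_k\|^2$. Also, $\dot y$ equals $y$ times an upper triangular matrix. Therefore, each space $E_k=\operatorname{span}(y_1,\dots,y_k)$ is constant in time. In particular, all initial conditions in $Z_B$ fail.

Off $Z_B$, write $y_k=a+he_k$, where $a\in E_{k-1}$, $h>0$, and $e_k$ is a constant unit vector orthogonal to $E_{k-1}$. Then
$$\frac d{dt}\frac ah=-\Big(\sum_{j<k}y_jy_j^\top\Big)\frac ah,\qquad \dot h=h\big[1-h^2(1+\|a/h\|^2)\big].$$
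If $y_j\to e_j$ for all $j<k$, it follows that $a/h\to0$ and $h\to1$. By induction, $y$ converges to an orthonormal frame. The second line of (7) then brings the other agents to their places. In the constant frame $(e_k)$, the linearization has eigenvalues $-1$ and $-2$, which gives Condition 3.

*Step 3 (Law C).* Here $\dot x=\delta(M)(R(M)x^*-x)$. Every point of $Z_C$ is an equilibrium outside the target set.

Off $Z_C$, write $M(0)=RS$ with $S\in\mathcal C$. The segment from $S$ to $M^*$ lies in $\mathcal C$. By Lemma 3, $R(M)=R$ along the segment from $x(0)$ to $Rx^*$, and $\delta$ has a positive lower bound there. Thus $x$ moves along this segment and converges to $Rx^*$. Condition 3 follows from the continuity of $R$ off $Z_C$. ∎

## V. Optimality of the Failure Set

The lower bounds use only the following property of the closed loop.

**Lemma 5.** For an admissible law, $Z\subset\mathbb R^N$ is closed and $SO(d)$-invariant. There is a continuous map $\theta:\mathbb R^N\setminus Z\to SO(d)$ with $\theta(Qx)=Q\theta(x)$ for all $Q\in SO(d)$.

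*Proof.* See Appendix C.

**Theorem 2.** Every admissible law satisfies $\kappa(u)\ge L_d$. If $d=2$ and $\kappa(u)=1$, then $Z$ contains a complex hyperplane through the origin.

*Proof.* We may assume $\kappa(u)<\infty$.

*Step 1: structure of $Z$.* Along some sequence $\varepsilon\to0$, the $\varepsilon$-neighborhood of any bounded part of $Z$ has volume $O(\varepsilon^2)$. A maximal $\varepsilon$-separated subset of that part therefore has $O(\varepsilon^{2-N})$ points. Hence $\mathcal H$ is finite on bounded subsets of $Z$, and Lemma 2 applies.

Let $\mu$ be the measure $\rho\,d\mathcal H$ on $Z_r$. Applying Lemma 2(3) to finitely many disjoint compact pieces on which $\rho$ is nearly constant yields
$$\kappa(u)\ge2\pi\mu(Z_r).\tag{9}$$

For $\mu$-almost every $x$, we have $Wx\in T_x$ for all skew-symmetric $W$. To see this, suppose that it fails for one $W$ on a set of positive measure in $K_j$. The map $(t,x)\mapsto e^{tW}x$ on $\mathbb R\times\mathcal M_j$ is an immersion at $t=0$ at each point of this set, so it is locally injective. A small compact piece of positive measure then has infinitely many disjoint congruent copies in a bounded part of $Z$, which is impossible. Taking a basis of skew matrices proves the assertion.

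Let $\pi_x:\mathbb R^N\to\mathbb R^2$ give orthonormal coordinates on $T_x^\perp$, and let $\varphi(x)$ be the value of (3) on $T_x^\perp$.

*Step 2: a random surface that must meet $Z$.* Take $P,\Omega$ as in Section II-D, and independent standard Gaussians $g,h\in\mathbb R^N$. On the cylinder $D=[0,\pi/2]\times(\mathbb R/2\pi\mathbb Z)$, define
$$X(s,t)=(I-P)g+\cos s\,Pg+\sin s\,e^{t\Omega}Ph .$$
Given $\Pi$, each $X(s,t)$ is standard Gaussian. The derivatives are
$$\partial_sX=\xi:=-\sin s\,Pg+\cos s\,e^{t\Omega}Ph,\qquad \partial_tX=\sin^2\!s\;\Omega X+\sin s\cos s\;\Omega\xi .\tag{10}$$
Given $\Pi$, the matrix $\xi$ has the law of $Pg$ and is independent of $X(s,t)$.

The boundary curves are $X(0,t)=g$ and $X(\pi/2,t)=e^{t\Omega}g'$, where $g'=(I-P)g+Ph$. Since $Z$ is invariant and has zero volume, both curves almost surely avoid $Z$. The map $\theta$ sends the first to a constant loop. It sends the second to $e^{t\Omega}\theta(g')$, which is not contractible in $SO(d)$. Consequently, every continuous map of $D$ that is uniformly close enough to $X$ meets $Z$.

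*Step 3: counting intersections.* Triangulate $D$ by a regular grid of mesh comparable to $1/k$. At each vertex, add to $X$ an independent standard Gaussian multiplied by $k^{-2}$. Let $X_k$ be the piecewise affine interpolant. Then $X_k\to X$ uniformly, almost surely. Each affine piece has a law with a density, so $X_k$ almost surely misses $Z_u$.

For fixed $\Lambda\in\mathbb R^{N\times2}$, the map $(x,w)\mapsto x-\Lambda w$ on $\mathcal M_j\times\mathbb R^2$ has Jacobian $|\det\pi_x\Lambda|$. Apply the area formula on each triangle, conditionally on $\Pi$ and on the derivative of $X_k$. For Borel $E\subset\mathcal M_j$, this gives
$$\mathbb E\big[\#X_k^{-1}(E)\mid\Pi\big]=\int_D\int_E\rho_{k,w}(x)\;\mathbb E\big[\,|\det\pi_x\partial X_k(w)|\;\big|\;X_k(w)=x,\ \Pi\big]\,d\mathcal H(x)\,dw,\tag{11}$$
where $\rho_{k,w}$ is the density of $X_k(w)$ given $\Pi$.

Given $\Pi$, the pair $(X_k(w),\partial X_k(w))$ is centered Gaussian. Its covariance converges to that of $(X(w),\partial X(w))$, uniformly in $w$ and $\Pi$, and $X(w)$ has identity covariance. Hence the integrand in (11) is bounded and converges uniformly for bounded $x$.

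By Step 1, $\pi_x\Omega x=0$ almost everywhere on $Z_r$. By (10), the limit of the integrand, averaged over $\Pi$, is then $\rho(x)\varphi(x)\sin s\cos s$. Since $\int_D\sin s\cos s\,ds\,dt=\pi$, we get for every ball $\mathcal B$
$$\lim_{k\to\infty}\mathbb E\,\#X_k^{-1}(Z_r\cap\mathcal B)=\pi\int_{\mathcal B}\varphi\,d\mu .\tag{12}$$
By Step 2, the left side is at least the probability that $X(D)$ lies in the interior of $\mathcal B$. Letting $\mathcal B$ grow, and using Lemma 4 and (9), we obtain
$$1\le\pi\int\varphi\,d\mu\le\frac{2\pi\mu(Z_r)}{L_d}\le\frac{\kappa(u)}{L_d}.\tag{13}$$

*Step 4: equality in the plane.* Let $d=2$ and $\kappa(u)=1$. We may take $\Omega=i$. Equality holds throughout (13), so $T_x$ is a complex hyperplane for almost every $x$ by Lemma 4. It contains $ix$, and hence $x$. We claim that
$$y\in T_x\ \text{ or }\ x\in T_y\qquad\text{for }\mu\times\mu\text{-almost all }(x,y).\tag{14}$$

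Suppose not. Then there are disjoint compact sets $K\subset K_j$ and $K'\subset K_l$ such that (14) fails on a subset of $K\times K'$ of positive measure. Such pairs $x,y$ are linearly independent over $\mathbb C$.

For interior points $w,w'\in D$ with different values of $s$, the equations $X(w)=x$ and $X(w')=y$ determine $(g,h)$. This defines a $C^1$ map $(w,w',x,y)\mapsto(g,h)$ between manifolds of dimension $2N$.

For a pair that violates (14), the vectors $x$ and $\xi(w)$ span the same complex plane as $x$ and $y$. Hence $\xi(w)\notin T_x$, and (10) shows that $X$ crosses $\mathcal M_j$ transversally at $w$. Likewise, it crosses $\mathcal M_l$ transversally at $w'$. The differential of our map is therefore injective at these points. By the area formula, $X$ has transversal crossings in both $K$ and $K'$ with some probability $\eta>0$.

Choose bounded, relatively open sets $K\subset O\subset\mathcal M_j$ and $K'\subset O'\subset\mathcal M_l$. Transversal crossings persist under uniform approximation, so $X_k$ meets both $O$ and $O'$ with probability at least $\eta-o(1)$. If $\mathcal H(O\setminus K)$ and $\mathcal H(O'\setminus K')$ are small enough, (11) shows that $X_k$ meets these remainders with probability at most $\eta/2$ for large $k$.

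Thus $X_k$ meets both $K$ and $K'$ with probability at least $\eta/2-o(1)$. Counting this second intersection in (12) gives $\pi\int\varphi\,d\mu\ge1+\eta/2$. This contradicts equality in (13) and proves (14).

By (14) and Fubini's theorem, some complex hyperplane $\mathcal L=T_{x_0}$ has $\mu(\mathcal L)>0$. At almost every $x\in Z_r\cap\mathcal L$, we have $T_x=\mathcal L$. For almost every $y\in Z_r\setminus\mathcal L$, (14) then implies that $T_y$ contains almost all of $Z_r\cap\mathcal L$. This forces $T_y=\mathcal L$, contrary to $y\in T_y$.

Hence $\mu$ is carried by $\mathcal L$. Since $\mu(Z_r)=1/(2\pi)=\int_{\mathcal L}\rho\,d\mathcal H$, the set $Z_r$ has full measure in $\mathcal L$. As $Z$ is closed, $\mathcal L\subset Z$. ∎

We can now answer the question for the plane.

**Theorem 3.** Let $d=2$. For every admissible law and every $\varepsilon>0$,
$$\Pr\{r\le\varepsilon\}\ge1-e^{-\varepsilon^2/2},\qquad \Pr\{r_\infty\le\varepsilon\}\ge1-e^{-\varepsilon^2}.\tag{15}$$

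1. The first is an equality for all $\varepsilon$ if and only if $Z=\{\sum_ic_ip_i=0\}$ for some nonzero $c\in\mathbb C^n$ with $\sum_i c_i=0$.
2. The second is an equality for all $\varepsilon$ if and only if $Z=\{p_i=p_j\}$ for some $i\ne j$.

In particular, Law A with (6) attains both bounds for all $\varepsilon$.

*Proof.* *Step 1: the inequalities.* Define $f(x)=r(x)\theta(x)[1,0]^\top$ off $Z$, and $f=0$ on $Z$. This map is continuous and has zero set $Z$. It is odd because $-I\in SO(2)$. Lemma 1 gives the first inequality.

For the second, it suffices to show that $r_\infty\le r/\sqrt2$. Take $q\in Z$ with $\|p-q\|=r$, and let $e_i=p_i-q_i$. Let $t$ and $\varrho$ be the center and radius of the smallest disk containing all $e_i$, and assume $\varrho>0$. Then $t=\sum_i w_ie_i$ is a convex combination of points on the boundary of the disk. From $\sum_i w_i(e_i-t)=0$, we get $w_i\le1/2$. Therefore,
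$$\varrho^2=\sum_i w_i\|e_i\|^2-\|t\|^2\le r^2/2 .$$
Since $q+t\mathbf 1^\top\in Z$, we have $r_\infty\le\varrho$, as required.

*Step 2: the equality cases.* For the hyperplane with coefficients $c$, normalized by $\|c\|_2=1$,
$$r=\Big|\sum_i c_ip_i\Big|,\qquad r_\infty=r/\|c\|_1 .$$
The two probabilities in (15) are then $1-e^{-\varepsilon^2/2}$ and $1-e^{-\|c\|_1^2\varepsilon^2/2}$.

Conversely, equality in the first bound for all $\varepsilon$ gives $\kappa(u)=1$. By Theorem 2, $Z$ contains a hyperplane $\mathcal L$ of this form. The continuous functions $r\le\operatorname{dist}(\cdot,\mathcal L)$ have the same distribution, so they coincide. Thus $Z=\mathcal L$.

By Step 1, equality in the second bound for all $\varepsilon$ implies equality in the first. It therefore holds exactly for the hyperplanes with $\|c\|_1^2=2$. Since $\sum_i c_i=0$, each $|c_i|$ is at most $\|c\|_1/2$, and so $1=\|c\|_2^2\le\|c\|_1^2/2$. Equality means that $c$ has exactly two nonzero entries, which are then opposite. ∎

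In higher dimensions, the hierarchy has a cost.

**Theorem 4.** Let $d\ge3$.

1. Every hierarchical admissible law satisfies $\Pr\{r\le\varepsilon\}\ge1-e^{-(d-1)\varepsilon^2/2}$ for all $\varepsilon>0$, with equality for Law B. The least index among these laws is thus $d-1$.
2. Law C has index $U_d$, and the infimum $\kappa^*$ of the index over all admissible laws satisfies
$$\tfrac34(d-1)\le L_d\le\kappa^*\le U_d<d-1 .$$

For $d=3$ and every $n\geq4$, this gives
$$\frac{12}{16-3\pi}\le\kappa^*\le3-\frac2{\sqrt3}<2 .$$

*Proof.* Under a hierarchical law, the first $d$ agents form a closed subsystem. If they are affinely dependent, their relative positions are fixed by a nontrivial rotation in a single 2-plane. By Conditions 1 and 2, this remains true along the solution. Hence $Z\supset Z_B$.

The distance to $Z_B$ is the least singular value of the first $d-1$ columns of $x$. By (1), the squared singular values have density proportional to $e^{-\sum\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j)$. Shifting every $\lambda_i$ by $\varepsilon^2$ gives the known formula [17]
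$$\Pr\{\sigma_{\min}>\varepsilon\}=e^{-(d-1)\varepsilon^2/2}.$$
With Theorem 1, this proves the first part. The second follows from Theorems 1 and 2 and Lemmas 3 and 4. ∎

**Remark 1.** The two bounds on $\kappa^*$ remain close in high dimension. By (2) and bounded convergence,
$$\frac{U_d}{d-1}\to\mathbb E\,\frac{\chi^2_5}{1+\chi_5^2}\approx0.781,$$
compared with the lower bound $0.75$. We have not determined whether Law C is optimal. Its advantage over hierarchical laws is proved only for the Euclidean margin $r$ and small $\varepsilon$.

**Remark 2.** A failure set of zero volume still affects performance. Let $d=2$, and suppose that $u$ has a global Lipschitz constant $\ell$. Let $\Delta>0$ be the distance from $Z$ to the target set, and let $\tau$ be the first time the solution comes within $\Delta/2$ of that set. Since $Z$ is forward invariant, $r(p(t))\le e^{\ell t}r(p(0))$. Hence (15) gives
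$$\Pr\{\tau\ge t\}\ge1-\exp\!\big(-\Delta^2e^{-2\ell t}/8\big).$$

**Remark 3.** Condition 2 is essential, since an agent that uses a preferred direction of its own can leave a degenerate configuration, as in [5]. Within the class considered, the bounds of Theorems 2 and 3 use only Lemma 5. They therefore also hold for any closed invariant set off which a point cloud can be oriented continuously and equivariantly. This quantifies the obstruction for rotations in [8].

## VI. Conclusions

We compared the failure sets of static, locally Lipschitz, frame-independent formation controllers under Gaussian initial conditions. In the plane, the collocation set of the distance and area controller is optimal at every scale. For the per-agent margin, it is the unique such set up to relabeling. In dimension three and higher, hierarchical laws do not minimize the failure index, although they are within a factor $4/3$ of the optimum. The exact optimum in these dimensions remains to be found.

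## VII. Appendix

### A. Proof of Lemma 3

*Part 1.* The signed decomposition gives $M=RS$ with $S=Q_2\operatorname{diag}(\sigma)Q_2^\top$. Conversely, diagonalizing $S\in\mathcal C$ gives a signed decomposition of $RS$. This proves the equivalence.

For $R'\in SO(d)$, the symmetric part of $I-R^\top R'$ is $\sum_j(1-\cos\vartheta_j)P_j$, where the $P_j$ are orthogonal projectors of rank two. Since $\operatorname{tr}(SP_j)\ge\delta(M)$,
$$\langle M,R-R'\rangle\ge\delta(M)\sum_j(1-\cos\vartheta_j)=\tfrac14\delta(M)\|R-R'\|^2 .$$
Thus $R$ is unique when $\delta(M)>0$. Taking $R'=R(M')$ and adding the corresponding inequality for $M'$ gives
$$(\delta(M)+\delta(M'))\,\|R-R'\|\le4\|M-M'\| .$$

The vector of ordinary singular values is 1-Lipschitz in $M$. Splitting a segment at the sign changes of the determinant shows that the signed vector is also 1-Lipschitz. Hence $\delta$ is $\sqrt2$-Lipschitz, and $\delta R$ is Lipschitz.

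*Part 2.* The distance is at least $\delta/\sqrt2$ by the Lipschitz bound. Subtracting $\delta/2$ from both $\sigma_{d-1}$ and $\sigma_d$ attains it.

*Part 3.* The signed singular values have density (1) with $k=\nu=d$, divided by two. Put
$$a=\frac{\sigma_{d-1}+\sigma_d}{\sqrt2},\qquad b=\frac{\sigma_{d-1}-\sigma_d}{\sqrt2},\qquad\lambda=\frac{b^2}2,\qquad k=d-2 .$$
Then $a,b\ge0$ and $\sigma_{d-1}^2-\sigma_d^2=2ab$. By dominated convergence, the density of $a$ is $(C+o(1))a$ as $a\to0$, where
$$C=\frac1{I(d,d)}\int_0^\infty e^{-\lambda}F(\lambda)\,d\lambda,$$
$$F(\lambda)=\int_{\sigma_1>\dots>\sigma_k>\sqrt\lambda}e^{-\sum\sigma_i^2/2}\prod_i(\sigma_i^2-\lambda)^2\prod_{i<j}(\sigma_i^2-\sigma_j^2)\,d\sigma .$$
The limit in (2) equals $C$.

Substitute $\sigma_i^2=\lambda+\tau_i^2$. By (1), $e^{k\lambda/2}F(\lambda)$ is a constant multiple of $\mathbb E\det(\lambda I+Y^\top Y)^{-1/2}$, where $Y$ is a standard Gaussian $(k+5)\times k$ matrix. Writing the determinant as a Gaussian integral gives
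$$\mathbb E\det(\lambda I+Y^\top Y)^{-1/2}=(2\pi)^{-k/2}\int_{\mathbb R^k}e^{-\lambda\|v\|^2/2}(1+\|v\|^2)^{-(k+5)/2}\,dv .$$
Under the density proportional to $(1+\|v\|^2)^{-(k+5)/2}$, the variable $\|v\|^2$ has the law of $\chi_k^2/\chi_5^2$. Since $F(0)=I(k,k+4)$,
$$C=\frac{I(d-2,d+2)}{I(d,d)}\;\mathbb E\,\frac2{d+\|v\|^2}.$$
By (1), the prefactor is $d(d-1)/2$. This proves (2), and $U_d<d-1$ follows. For $d=3$, partial fractions give
$$U_3=\frac{16}\pi\int_{\mathbb R}\frac{dv}{(3+v^2)(1+v^2)^3}=3-\frac2{\sqrt3}.\qquad∎$$

### B. Proof of Lemma 4

Fix $\Pi$, with oriented orthonormal basis $e_1,e_2$. Identify a matrix $Y$ whose columns lie in $\Pi$ with $(e_1+ie_2)^\top Y\in\mathbb C^{n-1}$, so that $\Omega$ acts as $i$. Let $\alpha,\beta$ correspond to $PA,PB$. Put
$$v=\frac{\alpha-i\beta}2,\qquad w=\frac{\alpha+i\beta}2,\qquad a=\|v\|^2,\qquad b=\|w\|^2 .$$

The determinant in (3) is the Hermitian form $vv^*-ww^*$ evaluated at $\xi$. This form has eigenvalues $\lambda\ge0\ge-\lambda'$, and all others are zero. Here $\lambda-\lambda'=a-b$ and $|a-b|\le\lambda+\lambda'\le a+b$.

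The determinant thus has the law of $2(\lambda E-\lambda'E')$, with independent standard exponentials $E,E'$. Its mean absolute value is
$$\lambda+\lambda'+\frac{(a-b)^2}{\lambda+\lambda'}\le\Psi(a,b):=a+b+\frac{(a-b)^2}{a+b},\tag{16}$$
with the convention $0/0=0$. For $d=2$, we have $a+b=1$. Thus $\varphi\le2=2/L_2$, and equality requires $ab=0$, that is, $\beta=\pm i\alpha$.

For general $d$, let $\eta=(e_1+ie_2)/\sqrt2$ and $\Sigma=\frac12(A+iB)(A+iB)^*$. Then $a=\eta^*\Sigma\eta$ and $b=\eta^\top\Sigma\bar\eta$. The matrix $\Sigma$ is positive semidefinite with trace one, and $\Psi$ is convex. It therefore suffices to bound $\mathbb E\Psi$ when $\Sigma=zz^*$ and $\|z\|=1$.

After a change of phase, $z=cf_1+isf_2$, with real orthonormal $f_1,f_2$ and $c^2+s^2=1$. The matrix $G=[e_j^\top f_l]$ has the law used in (4). If $m_1,m_2$ are its squared column norms, then
$$a+b=c^2m_1+s^2m_2,\qquad |a-b|=|2cs\det G| .$$
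We have $\mathbb E(a+b)=2/d$. Average the last term of $\Psi$ over the exchange of the two columns, and use
$$(c^2m_1+s^2m_2)(s^2m_1+c^2m_2)\ge c^2s^2(m_1+m_2)^2 .$$
This gives
$$\varphi(A,B)\le\frac2d+2\,\mathbb E\,\frac{(\det G)^2}{\|G\|^2}=\frac2{L_d}.$$

It remains to estimate $L_d$. For $d=3$, the singular values of $G$ are $1$ and a uniform variable on $[0,1]$. The expectation in (4) is then $1-\pi/4$, which gives $L_3$.

In general, let $T=\|G\|^2$ and $y=2|\det G|/T\in[0,1]$. Then $\mathbb ET=4/d$. The QR decomposition of a Gaussian $d\times2$ matrix gives
$$\mathbb E|\det G|=\frac{\mathbb E\chi_2\,\mathbb E\chi_1}{\mathbb E\chi_d\,\mathbb E\chi_{d-1}}=\frac1{d-1}.$$
Since $y\le1$, we get $2/L_d\le2/d+1/(d-1)$. This implies $L_d\ge\frac34(d-1)$ for $d\le6$.

For $d\ge5$, the density of $G$ on the unit ball of the operator norm is proportional to [18]
$$\det(I-G^\top G)^{(d-5)/2}=(1-T+y^2T^2/4)^{(d-5)/2}.$$
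That ball is described by $T\le2$ and $1-T+y^2T^2/4\ge0$. Under Lebesgue measure on $2\times2$ matrices, $y$ is uniform on $[0,1]$ given $T$. The conditional density of $y$ is therefore nondecreasing, and $\mathbb E[(1-y)^2\mid T]\le1/3$. Hence
$$\frac2{L_d}=\mathbb E\Big[Ty+\tfrac12T(1-y)^2\Big]\le\frac2{d-1}+\frac2{3d}<\frac8{3(d-1)}.\qquad∎$$

### C. Proof of Lemma 5

By Condition 2, (5) induces an equivariant local flow $\Phi_t$ on $\mathbb R^N$. Thus $Z$ is invariant. Its complement is the basin of the compact orbit $\mathcal O=SO(d)x^*$, and is open by Condition 3.

The group acts freely on $\mathcal O$. On an invariant tubular neighborhood $\mathcal U$ of $\mathcal O$, the nearest point of $\mathcal O$ is therefore $\theta_0(x)x^*$, with $\theta_0$ continuous and equivariant.

Choose $\eta>0$ such that solutions starting within distance $2\eta$ of $\mathcal O$ stay in $\mathcal U$. Let $\psi\ge0$ be a continuous function of the distance to $\mathcal O$ that equals $0$ up to distance $\eta$ and $1$ from distance $2\eta$ on. For $x\notin Z$, set
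$$\tau(x)=\int_0^\infty\psi(\Phi_tx)\,dt .$$
By stability and continuous dependence, the integrand vanishes after a time that is locally uniform in $x$. Hence $\tau$ is finite, continuous and invariant.

The value $\tau(x)$ is at least the first time at which the solution is within $2\eta$ of $\mathcal O$. Thus $\Phi_{\tau(x)}x\in\mathcal U$, and $\theta(x)=\theta_0(\Phi_{\tau(x)}x)$ has the required properties. ∎
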